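# SHARP SECTOR AND DISK INCLUSIONS FOR THE PSEUDOSPECTRUM OF A MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda_\varepsilon(A)$, $\varepsilon>0$, be the pseudospectrum of a complex square matrix in the spectral norm. Gürbüzbalaban and Overton [*SIAM J. Optim.*, 22 (2012), pp. 281–285] showed that at a resolvent-critical boundary point it contains $m\ge2$ circular sectors of some unspecified radius. A local estimate of Cornean, Garde, and Jensen allows one to take $m=2$, again with an unspecified radius. We show that at every such point $\Lambda_\varepsilon(A)$ contains two opposite closed sectors of angle $\pi/2$ and radius $\gamma\varepsilon$, where $\gamma\approx1.3395$ is an explicit constant independent of the matrix and its order. Neither the angle nor $\gamma$ can be increased. If the critical point has level $\varepsilon$ but need not lie on the boundary, the optimal radius is $\varepsilon$. We also show that every point where the pseudospectral abscissa or radius is attained lies on a closed disk of radius $\varepsilon$ contained in $\Lambda_\varepsilon(A)$. Consequently, the convex hull of $\Lambda_\varepsilon(A)$ is the sum of a convex set and a disk of radius $\varepsilon$.

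**Key words.** pseudospectrum, resolvent-critical point, pseudospectral abscissa, pseudospectral radius, defective matrix, spectral factorization

**AMS subject classifications.** Primary, 15A18, 47A10; Secondary, 15A60, 49J52, 93D09

## 1. Introduction.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\sigma_n$ is the least singular value of an $n\times n$ matrix. For $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$, the *$\varepsilon$-pseudospectrum* is the compact set
$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_n(A-zI)\le\varepsilon\}.\tag{1.1}$$
It consists of the eigenvalues of all complex matrices within distance $\varepsilon$ of $A$ [TE05]. The *pseudospectral abscissa* and *pseudospectral radius*,
$$\alpha_\varepsilon(A)=\max_{z\in\Lambda_\varepsilon(A)}\operatorname{Re}z,\qquad \rho_\varepsilon(A)=\max_{z\in\Lambda_\varepsilon(A)}|z|,$$
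measure robust stability in continuous and discrete time. We say that they are *attained* at the global maximizers $z$.

Lewis and Pang [LP08] showed that the pseudospectrum depends on $A$ in a locally Lipschitz way away from the *resolvent-critical* points, which are defined in section 2. Gürbüzbalaban and Overton [GO12], building on [ABBO11], proved that $\Lambda_\varepsilon(A)$ contains $m\ge2$ equally spaced sectors at any resolvent-critical point of its boundary. They deduced that $\alpha_\varepsilon$ and $\rho_\varepsilon$ are locally Lipschitz, and they conjectured that $m$ is always 2. That one may take $m=2$ follows from recent work of Cornean, Garde, and Jensen [CGJ26]. These arguments use expansions at the critical point, and they give no radius for the sectors that is uniform in $A$.

We prove that there is a uniform radius and determine its optimal value. At every resolvent-critical boundary point, $\Lambda_\varepsilon(A)$ contains two opposite right-angled sectors of radius $\gamma\varepsilon$, with $\gamma$ given by (3.1) below. This radius exceeds $\varepsilon$, which bounds the radius of convergence guaranteed by the Neumann series for the resolvent at that point. Instead of expanding the resolvent, we compare Hermitian forms attached to points outside the pseudospectrum. The same method locates the eigenvalues of the associated defective matrix and treats critical points in the interior. Finally, we show that at the points where $\alpha_\varepsilon$ or $\rho_\varepsilon$ is attained, the pseudospectrum contains an internally tangent disk of radius $\varepsilon$.

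## 2. Previous results and notation.

A *minimal singular pair* of $M\in\mathbb C^{n\times n}$ is a pair $(u,v)$ of unit vectors with $Mv=\sigma_n(M)u$ and $M^*u=\sigma_n(M)v$.

**Definition 2.1** (see [LP08]). *We call $z$ resolvent-critical for $A$ if it is an eigenvalue of $A$, or if $A-zI$ has a minimal singular pair with $v^*u=0$.*

On the boundary $\operatorname{bd}\Lambda_\varepsilon(A)$ we have $\sigma_n(A-zI)=\varepsilon>0$, so only the second alternative can occur there. The result that we strengthen is the following.

**Theorem 2.2** (see [GO12, Theorem 3.1]). *Let $\varepsilon>0$ and let $z\in\operatorname{bd}\Lambda_\varepsilon(A)$ be resolvent-critical. For some integer $m\ge2$ and some $\tilde\rho>0$, and for every $\omega<\pi/m$, the set $\Lambda_\varepsilon(A)$ contains $m$ equally spaced sectors with vertex $z$, angle $\omega$, and radius $\tilde\rho$.*

The closest later result is [CGJ26, Theorem 1.2], which refines [CGJK18] and applies to operators on Hilbert space. For a matrix, its proof shows that near a resolvent-critical point other than an eigenvalue, the resolvent norm grows at least quadratically in two opposite sectors of angle $\pi/2$. The radius obtained depends on $A$ and $z$ through a Taylor remainder. Thus the number of sectors and the angle in Theorem 3.1 below are already available locally. What is new is the uniform radius and its exact value.

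We write $\Delta$ for the closed unit disk, $\|\cdot\|_F$ for the Frobenius norm, and
$$\Sigma(\varphi,r)=\{te^{i\theta}:-r\le t\le r,\ |\theta-\varphi|\le\pi/4\}$$
for a pair of opposite closed sectors of angle $\pi/2$ and radius $r$.

Two classical facts are needed, only for Theorem 3.6.

* *The matrix Fejér–Riesz theorem* [Ros68]. If $H(\zeta)=H_1^*\bar\zeta+H_0+H_1\zeta$ is a positive semidefinite $n\times n$ matrix for all $|\zeta|=1$, then $H(\zeta)=(X_0+\zeta X_1)^*(X_0+\zeta X_1)$ on $|\zeta|=1$ for some $X_0,X_1\in\mathbb C^{n\times n}$.
* *The theorems of Lyapunov and Stein* [LT85, Chapter 13]. A Hermitian matrix $P$ is positive definite if $M^*P+PM$ is negative definite for some $M$ with spectrum in the open left half-plane. The same holds if $M^*PM-P$ is negative definite for some $M$ with spectrum in the open unit disk.

## 3. New results.

Define
$$g(\theta)=\sin\theta+\sqrt{1-\sin^2\theta\tan^2\theta},\qquad \gamma=\frac{2}{\max_{0\le\theta\le\pi/4}g(\theta)}.\tag{3.1}$$
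Since $g(\pi/4)=\sqrt2$, we have $\gamma\le\sqrt2$. Numerically, the maximum occurs at $\theta\approx0.648$ and $\gamma\approx1.3395$; these values are not used in the proofs.

**Theorem 3.1.** *Let $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$. If $z\in\operatorname{bd}\Lambda_\varepsilon(A)$ is resolvent-critical, then there is a real $\varphi$ such that*
$$z+\Sigma(\varphi,\gamma\varepsilon)\subset\Lambda_\varepsilon(A).$$

We begin with a normalization. Suppose that $\sigma_n(A-zI)=\varepsilon$ and that $(u,v)$ is a minimal singular pair of $A-zI$ with $v^*u=0$. Fix a real $\psi$. In an orthonormal basis beginning with $e^{i\psi}u$ and $v$, the matrix $e^{i\psi}(A-zI)/\varepsilon$ takes the form
$$B=\begin{pmatrix}0&1&0\\ b&0&c^*\\ a&0&D\end{pmatrix},\tag{3.2}$$
where $b\in\mathbb C$, $a,c\in\mathbb C^k$, $D\in\mathbb C^{k\times k}$, and $k=n-2\ge0$. Moreover, $\Lambda_\varepsilon(A)=z+\varepsilon e^{-i\psi}\Lambda_1(B)$. For real $r$ and $\theta$, define a Hermitian form in $(\xi,y)\in\mathbb C\times\mathbb C^k$ by
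$$F_{r,\theta}(\xi,y)=(r^2-2)|\xi|^2-2\operatorname{Re}\big(e^{-2i\theta}\bar\xi(b\xi+c^*y)\big)+\|a\xi+Dy-re^{i\theta}y\|^2-\|y\|^2.\tag{3.3}$$

**Lemma 3.2.** *Let $B$ be any matrix of the form (3.2), and let $r\ne0$ and $\theta$ be real. Then $re^{i\theta}\notin\Lambda_1(B)$ if and only if $F_{r,\theta}$ is positive definite.*

*Proof.* Put $w=re^{i\theta}$, $x=(\xi,\eta,y)$, and $p=b\xi+c^*y$. Then
$$(B-wI)x=(\eta-w\xi,\ p-w\eta,\ a\xi+Dy-wy).$$
Completing the square in $\eta$ gives
$$\|(B-wI)x\|^2-\|x\|^2=|r\eta-e^{i\theta}\xi-e^{-i\theta}p|^2+F_{r,\theta}(\xi,y).$$
By (1.1), $w\notin\Lambda_1(B)$ exactly when the left side is positive for all $x\neq0$. As $r\ne0$, the first term on the right can be made zero by the choice of $\eta$. ∎

*Proof of Theorem 3.1.* Choose points $z_j\notin\Lambda_\varepsilon(A)$ tending to $z$ such that $(z_j-z)/|z_j-z|$ converges. Choose $\psi$ so that multiplication by $e^{i\psi}$ takes the limit to $i$. Applying Lemma 3.2 at the corresponding points and passing to the limit, we obtain
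$$F_{0,\pi/2}(\xi,y)=-2|\xi|^2+2\operatorname{Re}\big(\bar\xi(b\xi+c^*y)\big)+\|a\xi+Dy\|^2-\|y\|^2\ge0\tag{3.4}$$
for all $(\xi,y)$. The main part of the proof is the following assertion.

*Claim. Let $\theta_1,\theta_2>0$ with $\theta_1+\theta_2<\pi/2$, and let $r_1,r_2\in[-\gamma,\gamma]$. Then at least one of $w_1=r_1e^{i\theta_1}$ and $w_2=r_2e^{-i\theta_2}$ lies in $\Lambda_1(B)$.*

Set $\theta=(\theta_1+\theta_2)/2<\pi/4$ and $\tau=\sqrt{\tan\theta_1\tan\theta_2}$. Then
$$\tau^2=\frac{\cos(\theta_1-\theta_2)-\cos2\theta}{\cos(\theta_1-\theta_2)+\cos2\theta}\le\frac{1-\cos2\theta}{1+\cos2\theta}=\tan^2\theta<1.$$
Introduce the $2\times2$ matrices
$$S=\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix},\qquad T=2I-S,\qquad K=2T^{-1}-I,$$
$$W=\operatorname{diag}(w_1,w_2),\qquad Z=\operatorname{diag}(e^{-2i\theta_1},e^{2i\theta_2}).$$
The eigenvalues of $S$ and $T$ are $1\pm\tau\in(0,2)$, so $S$, $T$, and $K$ are positive definite. We establish two properties of these matrices.

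First, $K-Z$ is singular. Indeed, $2(I+Z)^{-1}=\operatorname{diag}(1+i\tan\theta_1,\,1-i\tan\theta_2)$, so
$$T(K-Z)(I+Z)^{-1}=2(I+Z)^{-1}-T=\begin{pmatrix}i\tan\theta_1&\tau\\ \tau&-i\tan\theta_2\end{pmatrix},$$
and the last matrix has determinant zero.

Second, $M=T^{1/2}WS^{1/2}$ satisfies
$$\|M\|\le2.\tag{3.5}$$
Since $\|M\|$ is convex in $(r_1,r_2)$, it suffices to check this when $|r_1|=|r_2|=\gamma$. In that case
$$\|M\|_F^2=r_1^2+r_2^2-2\tau^2r_1r_2\cos2\theta\le2\gamma^2(1+\tau^2\cos2\theta),\qquad|\det M|=\gamma^2(1-\tau^2).$$
The singular values $s_1\ge s_2$ of $M$ satisfy $(s_1\pm s_2)^2=\|M\|_F^2\pm2|\det M|$. Hence
$$s_1+s_2\le2\gamma\sqrt{1-\tau^2\sin^2\theta},\qquad s_1-s_2\le2\gamma\tau\cos\theta.$$
It follows that $s_1\le\gamma h(\tau)$, where $h(t)=t\cos\theta+\sqrt{1-t^2\sin^2\theta}$. On $[0,1]$ we have $h'(t)\ge\cos\theta-\sin^2\theta/\cos\theta>0$. Therefore $s_1\le\gamma h(\tan\theta)=\gamma g(\theta)\le2$, which is (3.5).

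Now suppose that neither $w_1$ nor $w_2$ lies in $\Lambda_1(B)$. Since $0\in\Lambda_1(B)$, both $r_1$ and $r_2$ are nonzero. For a row vector $\xi\in\mathbb C^{1\times2}$ and a matrix $Y\in\mathbb C^{k\times2}$, put
$$X=\begin{pmatrix}\xi\\ Y\end{pmatrix},\qquad p=b\xi+c^*Y,\qquad V=a\xi+DY,$$
and let
$$\Phi(X)=F_{r_1,\theta_1}(Xe_1)+F_{r_2,-\theta_2}(Xe_2)+\sum_{j=1}^2F_{0,\pi/2}(XK^{1/2}e_j),$$
where $e_1,e_2$ are the coordinate vectors. By Lemma 3.2 and (3.4), $\Phi(X)>0$ whenever $X\ne0$. Because $\gamma\le\sqrt2$, the first term of (3.3) is nonpositive in each of the four summands. Discarding these terms gives
$$\Phi(X)\le2\operatorname{Re}\big(p(K-Z)\xi^*\big)+\|V-YW\|_F^2+\operatorname{tr}(VKV^*)-2\operatorname{tr}(YT^{-1}Y^*).\tag{3.6}$$

We choose $X\ne0$ so that
$$(K-Z)\xi^*=0,\qquad a\xi+DY=\tfrac12YWT.$$
This is possible: the first condition leaves a complex space of pairs $(\xi,Y)$ of dimension at least $2k+1$, and the second consists of $2k$ homogeneous linear equations. For this $X$ the first term on the right of (3.6) vanishes. Also $V-YW=-\frac12YWS$ and $TKT=TS$. Since $S^2+TS=2S$, we get
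$$\Phi(X)\le\tfrac12\operatorname{tr}\big(Y(WSW^*-4T^{-1})Y^*\big).$$
But $WSW^*-4T^{-1}=T^{-1/2}(MM^*-4I)T^{-1/2}$ is negative semidefinite by (3.5). Thus $\Phi(X)\le0$, and this contradiction proves the claim.

To finish, let $\Theta$ be the set of angles $\vartheta\in(-\pi/2,\pi/2)$ for which the segment $\{te^{i\vartheta}:-\gamma\le t\le\gamma\}$ is not contained in $\Lambda_1(B)$. This set is open. It does not contain 0, for otherwise it would contain $\pm\vartheta$ for all small $\vartheta>0$, contrary to the claim. Let
$$\vartheta_\pm=\inf\{\vartheta\in(0,\pi/2):\pm\vartheta\in\Theta\},$$
where an infimum over the empty set is taken to be $\pi/2$. The claim gives $\vartheta_++\vartheta_-\ge\pi/2$, and the interval $(-\vartheta_-,\vartheta_+)$ does not meet $\Theta$. Since $\Lambda_1(B)$ is closed, it contains $\Sigma(\varphi,\gamma)$ for $\varphi=(\vartheta_+-\vartheta_-)/2$. Undoing the normalization proves the theorem. ∎

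Both constants in Theorem 3.1 are optimal. Part (b) below can also be read from the analysis of $2\times2$ matrices in [CGJK18, Lemma 5.1].

**Proposition 3.3.** (a) *For every $\gamma'>\gamma$ there is a $3\times3$ matrix $B$ such that $0\in\operatorname{bd}\Lambda_1(B)$ is resolvent-critical and $\Sigma(\varphi,\gamma')\not\subset\Lambda_1(B)$ for every $\varphi$.*

(b) *For every $\omega>\pi/2$ there is a $2\times2$ matrix $B$ such that $0\in\operatorname{bd}\Lambda_1(B)$ is resolvent-critical and $\Lambda_1(B)$ contains no sector with vertex 0, angle $\omega$, and positive radius.*

*Proof.* (a) For $\delta>0$, put $L=\sqrt{2/\delta}$ and
$$B_\delta=\begin{pmatrix}0&1&0\\ 2-1/\delta&0&-iL\\ L&0&i(1+\delta)\end{pmatrix}.$$
For this matrix, the form $G_{r,\theta}(\xi,y)=F_{r,\theta}(\xi/L,y)$ equals
$$\tfrac\delta2(r^2-2)|\xi|^2-2\operatorname{Re}\Big(e^{-2i\theta}\bar\xi\big((\delta-\tfrac12)\xi-iy\big)\Big)+\big|\xi+(i+i\delta-re^{i\theta})y\big|^2-|y|^2.$$
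In particular,
$$G_{0,\pi/2}(\xi,y)=\delta\big(|\xi+iy|^2+(1+\delta)|y|^2\big)$$
is positive definite. By continuity and Lemma 3.2, $it\notin\Lambda_1(B_\delta)$ for all small real $t\ne0$, and so $\sigma_3(B_\delta)\ge1$. Since $B_\delta e_2=e_1$ and $B_\delta^*e_1=e_2$, the origin is a resolvent-critical boundary point of $\Lambda_1(B_\delta)$.

Fix $r$ with $\gamma<r<\min\{\gamma',2\}$. By (3.1) there is $\theta\in(0,\pi/4)$ with $\sin\theta<2/r<g(\theta)$. As $\delta\to0$, the matrix of $G_{r,\theta}$ tends to
$$\begin{pmatrix}2\cos^2\theta&2ie^{-i\theta}\cos\theta-re^{i\theta}\\ -2ie^{i\theta}\cos\theta-re^{-i\theta}&r^2-2r\sin\theta\end{pmatrix}.$$
The determinant of this limit is
$$r^2\cos2\theta+4\cos^2\theta\,(r\sin\theta-1)=r^2\cos^2\theta\,\Big[1-\sin^2\theta\tan^2\theta-\big(2/r-\sin\theta\big)^2\Big]>0,$$
so the limit is positive definite. Its leading entry and its determinant are unchanged when $\theta$ is replaced by $\pi-\theta$. Hence, for small $\delta$, neither $re^{i\theta}$ nor $re^{i(\pi-\theta)}$ belongs to $\Lambda_1(B_\delta)$.

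Thus each of the lines through 0 with directions $\theta$, $\pi/2$, and $\pi-\theta$ contains a point of modulus less than $\gamma'$ outside $\Lambda_1(B_\delta)$. Modulo $\pi$, the gaps between these directions are $\pi/2-\theta$, $\pi/2-\theta$, and $2\theta$, all less than $\pi/2$. Every $\Sigma(\varphi,\gamma')$ therefore contains one of these points.

(b) Take $k=0$ and $b>1$ in (3.2), so that $\sigma_2(B)=1$. By Lemma 3.2, a nonzero point $re^{i\theta}$ lies in $\Lambda_1(B)$ if and only if $r^2\le2+2b\cos2\theta$. Hence 0 is a resolvent-critical boundary point, and $\Lambda_1(B)\setminus\{0\}$ lies in two disjoint open sectors of angle $\arccos(-1/b)$. This angle tends to $\pi/2$ as $b\to\infty$. ∎

Perturbations of the form $A-\varepsilon uv^*$ with $v^*u=0$ are used in [ABBO11] to construct nearest defective matrices. Inequality (3.4) restricts their eigenvalues, and in particular gives an algebraic counterpart of the assertion $m=2$.

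**Corollary 3.4.** *Let $\varepsilon>0$ and $z\in\operatorname{bd}\Lambda_\varepsilon(A)$, and let $(u,v)$ be any minimal singular pair of $A-zI$ with $v^*u=0$. Then $z$ is an eigenvalue of $A-\varepsilon uv^*$ with a single Jordan block, of size exactly two. Every other eigenvalue is at distance at least $\varepsilon$ from $z$, and this bound is optimal.*

*Proof.* In the normalization used for Theorem 3.1, the matrix in question becomes $B-e_1e_2^*$, and
$$\det(B-e_1e_2^*-wI)=w^2\det(D-wI).$$
Putting $\xi=0$ in (3.4) gives $\|Dy\|\ge\|y\|$, so all eigenvalues of $D$ have modulus at least 1. Since $B$ is invertible, $B-e_1e_2^*$ has rank $n-1$, and there is only one Jordan block at 0. For $B_\delta$ the remaining eigenvalue is $i(1+\delta)$, which shows optimality. ∎

A resolvent-critical point with $\sigma_n(A-zI)=\varepsilon$ may lie in the interior of $\Lambda_\varepsilon(A)$. The sectors persist at such points, but the optimal radius is smaller.

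**Proposition 3.5.** *If $z$ is resolvent-critical and $\sigma_n(A-zI)=\varepsilon>0$, then $z+\Sigma(\varphi,\varepsilon)\subset\Lambda_\varepsilon(A)$ for some $\varphi$. The radius $\varepsilon$ cannot be replaced by a larger multiple of $\varepsilon$.*

*Proof.* Normalize as in (3.2). Let $E$ be the set of numbers $e^{-2i\theta}$ such that $re^{i\theta}\notin\Lambda_1(B)$ for some $r\in[-1,1]$. Suppose that $\sum_j\lambda_je^{-2i\theta_j}=0$ is a convex combination of points of $E$, with corresponding points $w_j=r_je^{i\theta_j}\notin\Lambda_1(B)$. Put $w_0=\sum_j\lambda_jw_j$. Counting dimensions, we can choose $(\xi,y)\ne0$ with $a\xi+Dy=w_0y$. Then
$$\sum_j\lambda_jF_{r_j,\theta_j}(\xi,y)=\sum_j\lambda_j(r_j^2-2)|\xi|^2+\Big(\sum_j\lambda_jr_j^2-|w_0|^2-1\Big)\|y\|^2\le0,$$
contrary to Lemma 3.2. So 0 is not in the convex hull of $E$, and there is $\varphi$ with $\cos2(\theta-\varphi)\le0$ whenever $e^{-2i\theta}\in E$. As $\Lambda_1(B)$ is closed, it contains $\Sigma(\varphi,1)$.

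For optimality, take $A=\operatorname{diag}(1,e^{2\pi i/3},e^{-2\pi i/3})$, a matrix also considered in [BL07, Example 1]. With $v=(1,1,1)^T/\sqrt3$ and $u=Av$, we see that 0 is resolvent-critical and $\sigma_3(A)=1$. For $r>1$, the three points $-re^{2\pi ij/3}$ lie outside $\Lambda_1(A)$, and every $\Sigma(\varphi,r)$ contains one of them. ∎

We turn to the points where $\alpha_\varepsilon$ or $\rho_\varepsilon$ is attained. By [GO12, Corollary 3.2 and Proposition 3.6], these points are not resolvent-critical and the boundary is differentiable at them. The next result gives a uniform inclusion there as well. The factorization that starts its proof is the standard one underlying the bounded real lemma of control theory.

**Theorem 3.6.** *Let $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$. Suppose that either $\alpha_\varepsilon(A)$ is attained at $z$ and $\nu=1$, or $\rho_\varepsilon(A)$ is attained at $z$ and $\nu=z/|z|$. Then*
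$$z-\varepsilon\nu+\varepsilon\Delta\subset\Lambda_\varepsilon(A).$$

The example $A=0$ shows that the radius of the disk is optimal.

*Proof.* Let $B=\bar\nu(A-zI)/\varepsilon$. Put $\kappa=0$ in the first case and $\kappa=\varepsilon/|z|$ in the second. The pseudospectrum contains the disk of radius $\varepsilon$ about each eigenvalue, so $\rho_\varepsilon(A)\ge\varepsilon$ and $0\le\kappa\le1$. Define
$$q(w)=\kappa|w|^2+2\operatorname{Re}w,\qquad Q(w)=(B-wI)^*(B-wI)-I.$$
By hypothesis, $0\in\Lambda_1(B)\subset\{q\le0\}$. Hence $Q$ is positive semidefinite on the line or circle $\Gamma=\{q=0\}$, and $Q(0)$ is singular. We must show that $w\in\Lambda_1(B)$ whenever $|w|^2+2\operatorname{Re}w\le0$.

Parametrize $\Gamma$ by a Möbius map $w=(a_1\zeta+a_2)/(a_3\zeta+a_4)$ of the unit circle, and apply the Fejér–Riesz theorem to $|a_3\zeta+a_4|^2Q(w)$. Both $1/(a_3\zeta+a_4)$ and $\zeta/(a_3\zeta+a_4)$ are affine functions of $w$. We therefore obtain $X,Y\in\mathbb C^{n\times n}$ with $Q(w)=(X-wY)^*(X-wY)$ on $\Gamma$. Any linear combination of $1,w,\bar w,|w|^2$ that vanishes on $\Gamma$ is a multiple of $q$. Thus there is a Hermitian $P$ such that
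$$Q(w)=(X-wY)^*(X-wY)+q(w)P\qquad\text{for all }w\in\mathbb C.\tag{3.7}$$
Comparing coefficients gives $B^*B-I=X^*X$, $B=Y^*X-P$, and $I=Y^*Y+\kappa P$. Hence, for all $x,y\in\mathbb C^n$,
$$\|Bx-y\|^2-\|x\|^2=\|Xx-Yy\|^2+\kappa\,y^*Py+2\operatorname{Re}(y^*Px).\tag{3.8}$$

Taking $y=Bx$ shows that $\kappa B^*PB+B^*P+PB$ is negative definite. The eigenvalues of $B$ are interior points of $\Lambda_1(B)$, so they satisfy $q<0$. It follows that $P$ is positive definite, by Lyapunov's theorem if $\kappa=0$ and by Stein's theorem for $I+\kappa B$ if $\kappa>0$.

Since $X^*X=Q(0)$ is singular, there is a unit vector $\ell$ with $X^*\ell=0$. Put $f=P^{-1}Y^*\ell$ and $\mu=f^*Pf\ge0$. For all $x$ and $y$,
$$\ell^*(Xx-Yy)=-f^*Py,\qquad|f^*Py|^2\le\mu\,y^*Py.\tag{3.9}$$
We show that
$$\mu+\kappa\le1.\tag{3.10}$$
This is clear if $\mu=0$. If $\mu>0$, then (3.8) and (3.9) give
$$\|Bx-y\|^2-\|x\|^2\ge(1+\kappa/\mu)\,|f^*Py|^2+2\operatorname{Re}(y^*Px).$$
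The choice $(x,y)=(0,f)$ yields $\|f\|^2\ge\mu(\mu+\kappa)$. The choice $(x,y)=(f,Bf)$ yields, with $t=f^*PBf$,
$$-\|f\|^2\ge(1+\kappa/\mu)|t|^2+2\operatorname{Re}t\ge-\frac{\mu}{\mu+\kappa}.$$
Together these give $(\mu+\kappa)^2\le1$, proving (3.10).

Finally, let $|w|^2+2\operatorname{Re}w\le0$. Choose $x\ne0$ such that $(X-wY)x$ is a multiple of $\ell$; this imposes only $n-1$ linear conditions. By (3.9),
$$\|(X-wY)x\|^2=|w|^2|f^*Px|^2\le\mu|w|^2\,x^*Px.$$
Then (3.7) and (3.10) give
$$x^*Q(w)x\le\big((\mu+\kappa)|w|^2+2\operatorname{Re}w\big)\,x^*Px\le0,$$
so $w\in\Lambda_1(B)$. ∎

**Corollary 3.7.** *For every $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$, there is a compact convex set $C$ such that*
$$\operatorname{conv}\Lambda_\varepsilon(A)=C+\varepsilon\Delta.$$
*In particular, the outward unit normal of $\operatorname{conv}\Lambda_\varepsilon(A)$ is unique at each boundary point and is Lipschitz with constant $1/\varepsilon$.*

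*Proof.* Let $C$ be the convex hull of the nonempty compact set $\{\zeta:\zeta+\varepsilon\Delta\subset\Lambda_\varepsilon(A)\}$. Then $C+\varepsilon\Delta\subset\operatorname{conv}\Lambda_\varepsilon(A)$. Theorem 3.6, applied to $e^{i\theta}A$ for every $\theta$, shows that these two compact convex sets have the same support function. They are therefore equal.

Let $z_1,z_2$ be boundary points with outward unit normals $\nu_1,\nu_2$. Then $z_j=\zeta_j+\varepsilon\nu_j$, where $\zeta_j$ maximizes $\operatorname{Re}(\bar\nu_j\zeta)$ over $C$. Hence
$$\operatorname{Re}\big((\bar\nu_1-\bar\nu_2)(z_1-z_2)\big)\ge\varepsilon|\nu_1-\nu_2|^2,$$
which gives $|\nu_1-\nu_2|\le|z_1-z_2|/\varepsilon$. ∎
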